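\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\df}{\coloneqq}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rx}{\mathrm{x}}
\newcommand{\ry}{\mathrm{y}}
\newcommand{\er}{\mathrm{er}_\pi}
\newcommand{\her}{\widehat{\mathrm{er}}}
\newcommand{\opt}{\mathrm{opt}_\pi}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf{1}}

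\numberwithin{equation}{section}

\title[Discontinuous hypotheses and non-irreducible chains]{Minimax rates for learning discontinuous hypotheses from non-irreducible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{68Q32, 60J05, 62C20}
\keywords{Classification, Markov chain, minimax rate, Vapnik--Chervonenkis dimension, Wasserstein distance}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
Learning guarantees for Markov chains that contract in the Wasserstein distance, but need not be irreducible, have relied on Lipschitz losses. This excludes classification. We remove the continuity assumption for every hypothesis class of finite Vapnik--Chervonenkis dimension or pseudo-dimension $d$. The learning rate is then governed by the invariant mass $p(s)$ that lies within distance $\E^{-s}$ of the decision boundary of a single competitor. We determine the minimax excess error for every profile $p$, sample size and contraction rate, up to a factor that depends only on $d$. The rate $n^{-1/2}$ of independent data is attainable if, and only if, $\sum_s p(s)\sqrt{(\ln s)/s}<\infty$. The upper bound holds for every initial distribution and is achieved by penalized sample error minimization. Without the penalty, sample error minimization can be inconsistent.
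\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $\sfX$ be a space of inputs, let $\HH$ be a family of functions from $\sfX$ to $[0,1]$ (the hypothesis class), and let $\ell$ be a loss function. A learning algorithm receives $n$ input--output pairs and has to return a hypothesis whose expected loss is close to the best one available in $\HH$. For binary classification from independent pairs this problem is well understood. If $\HH$ has Vapnik--Chervonenkis (VC) dimension $d\le n$, the optimal excess error is of order $\sqrt{d/n}$, and minimizing the sample error attains it; see \cite{AB99}.

Suppose instead that the pairs are $(\rx(Z_t),\ry(Z_t))$, $0\le t<n$, where $\{Z_t\}_{t\ge0}$ is a time-homogeneous Markov chain on a space $\sfZ$ with unknown kernel $\mathcal P$ and invariant probability measure $\pi$. Put
$$\ell_h(z)\df\ell\bigl(h(\rx(z)),\ry(z)\bigr),\qquad \er(h)\df\pi(\ell_h),\qquad \opt(\HH)\df\inf_{h\in\HH}\er(h).$$
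If the chain converges quickly in total variation, VC theory carries over by a blocking argument. Many simple chains do not converge in total variation at all. A recursion driven by discrete noise is often not irreducible, and may stay forever in a set of $\pi$-measure zero.

Sandri\'c and \v Sebek \cite{SS23} showed that one can still learn from such a chain, started anywhere, if it contracts in the Wasserstein distance and the functions $\ell_h$ are uniformly Lipschitz. Comparing their bound with those for Doeblin chains, they suggested that irreducibility has no bearing on the order of the sample size. However, several of the applications that motivate their work have discrete labels, and a non-constant classifier on a connected space is never continuous. In this article we determine when their suggestion remains correct for discontinuous hypotheses, and we find the optimal rate when it does not.

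\subsection*{Main results}
We write $\N=\{1,2,\dots\}$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. Our first two assumptions describe the learning problem.

\smallskip
\begin{description}
\item[(A1)] $(\sfZ,\rho)$ is a complete separable metric space with $\rho\le1$, and $(\sfX,\rho_\sfX)$ is a metric space. The input map $\rx\colon\sfZ\to\sfX$ is $1$-Lipschitz, and the label map $\ry\colon\sfZ\to[0,1]$ is Borel.

\smallskip
\item[(A2)] $\HH$ is a countable class of Borel functions of pseudo-dimension at most $d\in\N$. The loss $\ell\colon[0,1]^2\to[0,1]$ satisfies $|\ell(a,y)-\ell(a',y')|\le|a-a'|+|y-y'|$.
\end{description}
\smallskip

\noindent The pseudo-dimension is the VC dimension of the class of subgraphs. For $\{0,1\}$-valued hypotheses and labels it is the usual VC dimension, and $\ell(a,y)=|a-y|$ is the $0$--$1$ loss. Countability is used only for measurability. In \cite{SS23} the maps $\rx$ and $\ry$ are coordinate projections, whereas here part of the state may be hidden.

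The third assumption is the contraction condition of \cite{SS23}. Let $\mathcal W(\mu_1,\mu_2)$ be the infimum of $\Ex[\rho(U_1,U_2)]$ over all couplings $(U_1,U_2)$ of $\mu_1$ and $\mu_2$.

\smallskip
\begin{description}
\item[(A3)] For some $\eta\in(0,1/2]$ and all $z,z'\in\sfZ$,
$$\mathcal W\bigl(\mathcal P(z,\cdot),\mathcal P(z',\cdot)\bigr)\le(1-\eta)\rho(z,z').$$
\end{description}

\noindent Then $\mathcal P^t$ contracts $\mathcal W$ by the factor $(1-\eta)^t$, and $\pi$ exists and is unique \cite{Oll09}. The standard non-irreducible example \cite{And84,SS23} is
\begin{equation}\label{eq:AR}
Z_{t+1}=(Z_t+\chi_{t+1})/2\quad\text{on }\sfZ=\sfX=[0,1],\qquad \rx(z)=z,
\end{equation}
with independent fair bits $\chi_t$. Here $\eta=1/2$ and $\pi$ is the Lebesgue measure.

This example already shows that sample error minimization fails without continuity. Take $Z_0=0$, $\ry\equiv1$ and $\HH=\{\one_{[0,9/10]},\one_{\mathbb Q}\}$. The first hypothesis has error $1/10$, and its sample error tends to $1/10$. The second has error $1$, but its sample error is always $0$.

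We replace continuity by a quantity that is defined for every hypothesis. For a function $g$ on a metric space, let $\osc_g(x,r)$ be the supremum of $|g(x')-g(x'')|$ over $x',x''$ in the open ball of radius $r$ around $x$. It is lower semicontinuous in $x$, hence Borel. The \emph{boundary profile} of $h\in\HH$ is
$$p_h(s)\df\min\left\{1,\int_\sfZ\bigl(\osc_h(\rx(z),\E^{-s})+\osc_\ry(z,\E^{-s})\bigr)\pi(\D z)\right\},\qquad s\in\N.$$
Here are three examples.
\begin{itemize}
\item[(i)] For a classifier $h$, the first term is the invariant probability that the input lies within distance $\E^{-s}$ of a point that $h$ classifies differently. The second term vanishes if states with different labels are at distance $1$.
\item[(ii)] If $h$ and $\ry$ are $L$-Lipschitz, then $p_h(s)\le4L\E^{-s}$.
\item[(iii)] For the chain \eqref{eq:AR}, the same bound holds whenever $h$ and $\ry$ have total variation at most $L$. This covers indicators of finite unions of intervals.
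\end{itemize}

For a non-increasing $p\colon\N\to[0,1]$ and $u\in(0,1]$, let $Q_p(u)\df\min\{s\in\N\colon p(s)\le u\}$, with $\min\emptyset=\infty$. Thus $\Leb\{u\colon Q_p(u)>s\}=p(s)$. Our rate function is
\begin{equation}\label{eq:R}
\mathcal R(p,\zeta)\df\int_0^1\min\left\{1,\sqrt{\zeta\,Q_p(u)\ln(\E/u)}\right\}\D u,\qquad\zeta>0.
\end{equation}

We next describe the algorithm, which has a parameter $\lambda\in\N$. Let $\tau\df\lceil3\lambda/\eta\rceil$, let $m$ be the largest power of $2$ with $(m-1)\tau<n$, and put $V_t\df Z_{t\tau}$ for $0\le t<m$. Let $J$ be the least integer $j\ge0$ with $2^jd(j+1)\ge m$, and note that $2^J\le m$. For $0\le j\le J$ define the vector $N_j(h)$ with entries
$$N_{j,b}(h)\df\sum_{s=0}^{2^j-1}\osc_h\bigl(\rx(V_{b2^j+s}),\E^{-2\lambda s}\bigr),\qquad 0\le b<m2^{-j}.$$
For a classifier, $N_{j,b}(h)$ counts the points of a block that are so close to the decision boundary that their side may depend on what happened before the block began. With the universal constant $C_0\ge1$ of Lemma \ref{L:chain}, set
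$$\her(h)\df\frac1m\sum_{t=0}^{m-1}\ell_h(V_t),\qquad \pen(h)\df\frac{C_0}{m}\sum_{j=0}^J\sqrt{d(j+1)}\,\|N_j(h)\|_2,$$
where $\|\cdot\|_2$ is the Euclidean norm. The algorithm returns a hypothesis $\hat h_\lambda$ that minimizes $\her+\pen$ over $\HH$ to within $m^{-1/2}$, say the first one in a fixed enumeration. It uses only the observed pairs, and the only thing it needs to know about the chain is $\eta$.

\begin{theorem}\label{TM1}
Assume \textup{(A1)--(A3)}. The following holds for every initial distribution and every $h\in\HH$.
\begin{itemize}
\item[(i)] For every $\lambda\in\N$, with $Q=Q_{p_h}$,
\begin{equation}\label{eq:oracle}
\Ex[\er(\hat h_\lambda)]\le\er(h)+C\int_0^1\min\left\{1,\sqrt{\frac{d\,(\lambda+Q(u))}{\eta n}\ln\left(\E+\frac{Q(u)}{\lambda}\right)}\right\}\D u.
\end{equation}
\item[(ii)] Let $\varepsilon\in(0,1)$ and $\lambda=\lceil\varepsilon^2\eta n/d\rceil$. If $\mathcal R(p_h,d/(\eta n))\le\varepsilon$, then
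$$\Ex[\er(\hat h_\lambda)]\le\er(h)+C\varepsilon.$$
\item[(iii)] Let also $\delta\in(0,1)$. There is an algorithm that uses $n\lceil8\ln(1/\delta)\rceil$ observations and, under the condition in \textup{(ii)}, returns $\hat h\in\HH$ with $\er(\hat h)\le\er(h)+C\varepsilon$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\noindent Only the profile of the competitor $h$ enters these bounds. The other hypotheses may be arbitrarily irregular, and the neighbourhoods of their boundaries need not form a VC class. Nothing is assumed about the dimension of $\sfZ$ or $\sfX$.

In examples (ii) and (iii) above, with $L\ge1$, we have $Q(u)\le1+\ln(4L/u)$. At a fixed confidence level the sample size is therefore of order $d\ln(\E L)/(\eta\varepsilon^2)$. This is informative even for Lipschitz losses. A net of $\mathcal N$ hypotheses has pseudo-dimension at most $\log_2\mathcal N$, and the corresponding sample size in \cite[Theorem 1.1]{SS23} is of order $L^2\ln\mathcal N/(\eta^2\varepsilon^2)$.

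The second result shows that the integral \eqref{eq:R}, including its logarithm, is the correct rate for every profile.

\begin{theorem}\label{TM2}
Let $d,n\in\N$, let $\eta\in(0,1/2]$, and let $p\colon\N\to[0,1]$ be non-increasing. There is a binary classification problem on finite spaces, satisfying \textup{(A1)} and \textup{(A2)}, with the following property. Let $\hat g\colon\sfX\to[0,1]$ be the output of any, possibly randomized, algorithm that observes $Z_0,\dots,Z_{n-1}$. Then there are a stationary chain satisfying \textup{(A3)} and $h\in\HH$ such that $\er(h)=\opt(\HH)$, $p_h\le p$ and
$$\Ex[\er(\hat g)]-\opt(\HH)\ge c\int_0^1\min\left\{1,\sqrt{\frac{Q_p(u)\,(d+\ln(1/u))}{\eta n}}\right\}\D u.$$
\end{theorem}

\noindent The output $\hat g$ need not belong to $\HH$. For algorithms with values in $\HH$, which are those considered in \cite{SS23}, the bound also holds with no hidden state. Indeed, one can take the whole state as the input and replace each $h$ by $h\circ\rx$, which does not increase its profile.

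Define the minimax excess error by
$$\mathfrak M_n(d,\eta,p)\df\sup\,\inf\,\sup\,\bigl(\Ex[\er(\hat g)]-\er(h)\bigr).$$
The outer supremum is over problems satisfying (A1) and (A2), and the infimum is over algorithms. The inner supremum is over kernels satisfying (A3), initial distributions, and $h\in\HH$ with $p_h\le p$.

\begin{corollary}\label{COR}
For all $d,n,\eta$ and $p$ as in Theorem \ref{TM2},
\begin{equation}\label{eq:minimax}
c\,\mathcal R\bigl(p,1/(\eta n)\bigr)\le\mathfrak M_n(d,\eta,p)\le C\sqrt d\;\mathcal R\bigl(p,1/(\eta n)\bigr).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] For fixed $d$, $\eta$ and $p$, we have $\mathfrak M_n=O(n^{-1/2})$ if, and only if,
$$\sum_{s=1}^\infty p(s)\sqrt{\frac{\ln s}{s}}<\infty.$$
\item[(ii)] For fixed $d$ and $\eta$, and $p(s)=s^{-\alpha}$, as $n\to\infty$,
$$\mathfrak M_n\asymp\begin{cases}n^{-1/2},&\alpha>1/2,\\ n^{-1/2}(\ln n)^{3/2},&\alpha=1/2,\\ n^{-\alpha}(\ln n)^\alpha,&0<\alpha<1/2.\end{cases}$$
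\item[(iii)] If $p(s)=\min\{1,(K/s)^\alpha\}$ with $K\ge1$ and $\alpha>1/2$, then $\mathfrak M_n\asymp\min\{1,\sqrt{dK/(\eta n)}\}$, with constants that depend only on $\alpha$.
\end{itemize}
\end{corollary}

\noindent So the rate of independent data survives if the $\gamma$-neighbourhood of the optimal decision boundary has invariant mass at most $(\ln(1/\gamma))^{-\alpha}$ for some $\alpha>1/2$, and the exponent $1/2$ is sharp. Informally, an input at distance $\gamma$ from the boundary is learned as if the sample size were $\eta n/\ln(1/\gamma)$, and the resulting errors are averaged.

One gap remains. Theorem \ref{TM1} has $d\ln(\E/u)$ where Theorem \ref{TM2} has $d+\ln(1/u)$. The dependence on $d$ is thus sharp for the profiles in (iii), but we do not determine it for every profile.

\subsection{Literature review}
VC bounds for dependent data are classical under $\beta$-mixing; see \cite{Yu94,KV02}. The chain \eqref{eq:AR} is not even strongly mixing \cite{And84}. Adams and Nobel \cite{AN10} proved uniform convergence over VC classes for every stationary ergodic process. Their theorem provides no rate, and by the example above it does not extend to arbitrary initial distributions.

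The closest earlier works are \cite{SS23} and its sequel \cite{San25}, which gives Rademacher bounds for contractive iterated random functions. Both assume uniformly Lipschitz losses. Kloeckner \cite{Klo20} and Riekert \cite{Rie22} bound the deviations of the empirical measure of a contractive chain over Lipschitz and smoother test functions. Indicator functions of non-mixing processes have mostly been studied through limit theorems. Wu and Shao \cite{WS04} and Dehling, Durieu and Voln\'y \cite{DDV09} treat the empirical distribution function under a logarithmic modulus of continuity, and \cite{DDT14} treats classes that can be bracketed by regular functions. These results concern stationary sequences and require regularity of the whole class. We are not aware of earlier minimax rates for VC classes under Wasserstein contraction.

Several of our tools have precedents. The passage through dyadic block lengths, and the weight $s^{-1/2}$ that it produces, are modelled on the estimates of Maxwell and Woodroofe \cite{MW00} and of Peligrad and Utev \cite{PU05} for a single additive functional. Their martingales are not controlled uniformly by the VC dimension. We therefore use a hierarchy of couplings, each step of which is a Wasserstein coupling in the spirit of Dedecker and Prieur \cite{DP04}. The differences between consecutive levels are then independent and symmetric. Integrated oscillations appear in Keller's generalized variation \cite{Kel85}, and penalties based on empirical margins are well established for independent data \cite{KP02}. The lower bound applies standard Hellinger and second moment estimates to a chain in which windows of all lengths amplify the same unknown bias.

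\section{Proof of the main results}\label{S2}

The three auxiliary lemmas used below are proved in the Appendix. We also use two standard consequences of (A2); see \cite[Theorems 2.6.7 and 2.14.1]{VW96}. First, there is a universal $C_1$ such that, for every probability measure $\nu$ on $\sfX$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:cover}
\HH\text{ is covered by }(2/\delta)^{C_1d}\text{ balls of radius }\delta\text{ in }\mathrm L^2(\nu).
\end{equation}
Second, if $U_0,\dots,U_{m-1}$ are independent with law $\pi$, then
\begin{equation}\label{eq:iid}
\Ex\left[\sup_{h\in\HH}\Bigl|\sum_{t=0}^{m-1}\bigl(\ell_h(U_t)-\er(h)\bigr)\Bigr|\right]\le C\sqrt{dm}.
\end{equation}

\subsection*{Proof of Theorem \ref{TM1}}
Put $\zeta\df d/(\eta n)$, and denote the integral in \eqref{eq:oracle} by $S_\lambda$. Since $\tau\le4\lambda/\eta$ and $(2m-1)\tau\ge n$,
\begin{equation}\label{eq:m}
d/m\le8\lambda\zeta.
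\end{equation}
If $d\ge m$, then $S_\lambda\ge1/3$ and \eqref{eq:oracle} is trivial. In Steps 1--3 we therefore assume that $d<m$. Then $J\ge1$, and its minimality gives
\begin{equation}\label{eq:J}
m\le2^Jd(J+1)\le4m.
\end{equation}
The sequence $V$ is a Markov chain with kernel $\mathcal K\df\mathcal P^\tau$, which contracts $\mathcal W$ by the factor $\kappa\df\E^{-3\lambda}$. Write $r_s\df\E^{-2\lambda s}$, so that $\kappa^s/r_s\le\E^{-s}$. Let
$$I_{j,b}\df\{b2^j,\dots,(b+1)2^j-1\},$$
and let $W^j_t$ and $\varrho^j_t$ be the random variables given by Lemma \ref{L:couple}.

\medskip\noindent
\textit{Step 1: a uniform inequality.} We bound
$$\Xi\df\sup_{g\in\HH}\bigl(|\her(g)-\er(g)|-\pen(g)\bigr)^+.$$
For $0\le j\le J$ define the vector $D_j$, which does not depend on $g$, by
$$D_{j,b}\df\sum_{s=0}^{2^j-1}\Bigl(\osc_\ry(V_{b2^j+s},r_s)+\one\{\varrho^j_{b2^j+s}\ge r_s\}\Bigr),\qquad0\le b<m2^{-j}.$$
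For $j<J$, let $\Delta_j(g)$ be the vector with the $M_j\df m2^{-j-1}$ entries
$$\Delta_{j,b}(g)\df\sum_{t\in I_{j,b}}\bigl(\ell_g(W^{j+1}_t)-\ell_g(W^j_t)\bigr),\qquad b\text{ odd}.$$
The sequences $W^j$ and $W^{j+1}$ agree on the even blocks, so
\begin{equation}\label{eq:tele}
\begin{aligned}
m\bigl(\her(g)-\er(g)\bigr)={}&\sum_{t<m}\bigl(\ell_g(W^0_t)-\er(g)\bigr)+\sum_{j<J}\sum_{b\text{ odd}}\Delta_{j,b}(g)\\
&+\sum_{t<m}\bigl(\ell_g(V_t)-\ell_g(W^J_t)\bigr).
\end{aligned}
\end{equation}
The variables $W^0_t$ are independent with law $\pi$, so \eqref{eq:iid} applies to the first sum.

Let $t=b2^j+s\in I_{j,b}$. If $\varrho_t^j<r_s$, then $V_t$, $W_t^j$ and $W_t^{j+1}$ all lie in the open ball of radius $r_s$ around $V_t$. By (A1) and (A2), the values of $\ell_g$ at these points then differ by at most $\osc_g(\rx(V_t),r_s)+\osc_\ry(V_t,r_s)$. In any case they differ by at most $1$. Hence
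\begin{equation}\label{eq:DeltaN}
\|\Delta_j(g)\|_2\le\|N_j(g)\|_2+\|D_j\|_2.
\end{equation}
By the same argument, the Cauchy--Schwarz inequality and \eqref{eq:J}, the last sum in \eqref{eq:tele} has absolute value at most
\begin{equation}\label{eq:top}
\sum_b\bigl(N_{J,b}(g)+D_{J,b}\bigr)\le\sqrt{d(J+1)}\bigl(\|N_J(g)\|_2+\|D_J\|_2\bigr).
\end{equation}

For the middle sum, fix $j<J$ and put
$$\Psi_j\df\sup_{g\in\HH}\Bigl(\Bigl|\sum_{b\text{ odd}}\Delta_{j,b}(g)\Bigr|-C_0\sqrt{d(j+1)}\bigl(\|\Delta_j(g)\|_2+\sqrt{M_j}\bigr)\Bigr)^+.$$
Exchanging $W^j$ and $W^{j+1}$ on an odd block $I_{j,b}$ changes the sign of $\Delta_{j,b}(g)$ for all $g$ at once. By Lemma \ref{L:couple}(b), the law of $\Psi_j$ is therefore unchanged if the entries $\Delta_{j,b}$ are multiplied by independent uniform signs. Introduce such signs and condition on $W^j$ and $W^{j+1}$. Let $\nu$ be the empirical measure of the $2^{j+1}M_j$ inputs that occur in $\Delta_j$. Then $\|\Delta_j(g)\|_2\le2^j\sqrt{M_j}$ and, by the Cauchy--Schwarz inequality in each block,
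$$\|\Delta_j(g)-\Delta_j(g')\|_2\le2^{j+1}\sqrt{M_j}\,\|g-g'\|_{\mathrm L^2(\nu)}.$$
In view of \eqref{eq:cover}, Lemma \ref{L:chain} gives $\Ex[\Psi_j]\le C\sqrt{M_j}$.

We now insert these estimates in \eqref{eq:tele}. The terms that contain $N_j(g)$, coming from \eqref{eq:DeltaN} and \eqref{eq:top}, add up to at most $m\,\pen(g)$. Since $\sum_j\sqrt{(j+1)M_j}\le C\sqrt m$, we obtain
\begin{equation}\label{eq:Xi}
\Ex[\Xi]\le C\sqrt{\frac dm}+\frac{C_0}{m}\sum_{j=0}^J\sqrt{d(j+1)}\,\Ex\bigl[\|D_j\|_2\bigr].
\end{equation}

\medskip\noindent
\textit{Step 2: second moments for the competitor.} Let $\omega(z,r)$ denote either $\osc_h(\rx(z),r)$ or $\osc_\ry(z,r)$. For $z\in\sfZ$ and $s\in\N$, couple $U\sim\mathcal K^s(z,\cdot)$ and $U'\sim\pi$ so that $\Ex[\rho(U,U')]\le\kappa^s$. On the event $\{\rho(U,U')<r_s\}$ we have
$$\omega(U,r_s)\le\omega(U',2r_s)\le\omega(U',\E^{-\lambda s}).$$
Since $\omega\le1$, Markov's inequality yields
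\begin{equation}\label{eq:onepoint}
\int_\sfZ\omega(z',r_s)\,\mathcal K^s(z,\D z')\le p_h(\lambda s)+\E^{-s},\qquad z\in\sfZ.
\end{equation}
Fix a block $I_{j,b}$. For $0\le s<2^j$ put $\omega_s\df\omega(V_{b2^j+s},r_s)$, and let $\mathcal G_s$ be generated by $V_0,\dots,V_{b2^j+s}$. For $s'>s$ we have $r_{s'}\le r_{s'-s}$. Thus \eqref{eq:onepoint} and the Markov property give
$$\Ex\Bigl[\sum_{s'=s}^{2^j-1}\omega_{s'}\Bigm|\mathcal G_s\Bigr]\le2A_j,\qquad\text{where}\quad A_j\df1+\sum_{i=1}^{2^j-1}p_h(\lambda i).$$
Using this twice,
$$\Ex\Bigl[\Bigl(\sum_s\omega_s\Bigr)^2\Bigr]\le2\,\Ex\Bigl[\sum_s\omega_s\sum_{s'\ge s}\omega_{s'}\Bigr]\le4A_j\,\Ex\Bigl[\sum_s\omega_s\Bigr]\le8A_j^2.$$
By Lemma \ref{L:couple}(c), $\Prob(\varrho^j_{b2^j+s}\ge r_s)\le2\E^{-s}$. So the sum of the indicators in $D_{j,b}$ has $\mathrm L^2$ norm at most $\sum_s\sqrt{2\E^{-s}}\le C$. Summing the second moments over the $m2^{-j}$ blocks, we get
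\begin{equation}\label{eq:ND}
\Ex\bigl[\|N_j(h)\|_2\bigr]+\Ex\bigl[\|D_j\|_2\bigr]\le C\sqrt{m2^{-j}}\,A_j.
\end{equation}

\medskip\noindent
\textit{Step 3: proof of} (i). Let $q(u)\df\lceil Q(u)/\lambda\rceil$. Then $p_h(\lambda i)=\Leb\{q>i\}$, so $A_j=\int_0^1\min\{2^j,q(u)\}\,\D u$. For any $q\in[1,\infty]$, summing separately over $2^j\le q$ and $2^j>q$ shows that
$$\sum_{j=0}^J\sqrt{j+1}\,2^{-j/2}\min\{2^j,q\}\le C\min\left\{\sqrt{2^J(J+1)},\sqrt{q\ln(\E q)}\right\}.$$
Combining this with \eqref{eq:J}, \eqref{eq:Xi} and \eqref{eq:ND}, we find
\begin{equation}\label{eq:main}
m^{-1/2}+\Ex[\Xi+\pen(h)]\le C\int_0^1\min\left\{1,\sqrt{\frac dm\,q(u)\ln(\E q(u))}\right\}\D u\le CS_\lambda.
\end{equation}
The last step uses \eqref{eq:m}, $\lambda q\le\lambda+Q$ and $\ln(\E q)\le2\ln(\E+Q/\lambda)$. Finally,
\begin{align*}
\er(\hat h_\lambda)&\le\her(\hat h_\lambda)+\pen(\hat h_\lambda)+\Xi\\
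&\le\her(h)+\pen(h)+m^{-1/2}+\Xi\\
&\le\er(h)+2\bigl(\Xi+\pen(h)\bigr)+m^{-1/2}.
\end{align*}
Taking expectations proves (i).

\medskip\noindent
\textit{Step 4: proof of} (ii). We show that $S_\lambda\le C\varepsilon$. Since $\min\{1,\sqrt\zeta\}\le\mathcal R(p_h,\zeta)\le\varepsilon<1$, we have $\zeta\le\varepsilon^2$, and hence $\varepsilon^2\le\lambda\zeta\le2\varepsilon^2$. The function $Q$ is non-increasing, so
$$u\min\bigl\{1,\sqrt{\zeta Q(u)}\bigr\}\le\mathcal R(p_h,\zeta)\le\varepsilon.$$
For $u>\varepsilon$ this gives $Q(u)/\lambda\le u^{-2}$, and therefore $\ln(\E+Q(u)/\lambda)\le2\ln(\E/u)$. Consequently,
$$S_\lambda\le\varepsilon+2\varepsilon\int_0^1\sqrt{\ln(\E/u)}\,\D u+\sqrt2\,\mathcal R(p_h,\zeta)\le C\varepsilon.$$

\medskip\noindent
\textit{Step 5: proof of} (iii). Keep $\lambda$ as in (ii). If $d\ge m$, then $1/3\le S_\lambda\le C\varepsilon$ and there is nothing to prove. Otherwise, split the data into $k\df\lceil8\ln(1/\delta)\rceil$ consecutive segments of length $n$. Let $\mathrm{med}(g)$ be a median of the $k$ values of $\her(g)+\pen(g)$, and let $\hat h$ minimize $\mathrm{med}$ to within $\varepsilon$.

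The bound \eqref{eq:main} holds for every initial distribution. Hence there is a universal $C'$ such that each segment satisfies $\Xi+\pen(h)\le C'\varepsilon$ with probability at least $3/4$, conditionally on the earlier segments. By the Azuma--Hoeffding inequality, more than half of the segments do so with probability at least $1-\E^{-k/8}\ge1-\delta$. On this event $\er(g)\le\mathrm{med}(g)+C'\varepsilon$ for all $g\in\HH$, and $\mathrm{med}(h)\le\er(h)+2C'\varepsilon$. Thus $\er(\hat h)\le\er(h)+(3C'+1)\varepsilon$. \qed

\subsection*{Proof of Theorem \ref{TM2}}
In this proof $m\df\lceil\eta n\rceil$, $Q\df Q_p$ and $\ell(a,y)=|a-y|$. We build two problems, one for the term $d$ and one for the term $\ln(1/u)$. They use the same type of chain.

\medskip\noindent
\textit{Step 1: the chain.} A \emph{symbol} is a triple $(a,y,\xi)$ with independent components. The \emph{site} $a$ takes finitely many values, and each site has a window length $k(a)\in\{1,\dots,m\}$. The label $y$ lies in $\{0,1\}$. The vector $\xi$ has finitely many independent coordinates with values $\pm1$. Only the law of $\xi$ depends on the unknown parameter $\theta$.

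Let $\sfZ$ consist of all words $z=(a_i,y_i,\xi_i)_{0\le i<m}$. Two words that first differ at position $i$ are at distance $\E^{-i}$. With probability $1-2\eta$ the chain stays where it is. Otherwise it inserts a fresh symbol at position $0$, shifts the others, and drops the last one. If two copies use the same decision and the same fresh symbol, their expected distance is multiplied by at most $1-2\eta(1-1/\E)\le1-\eta$. So (A3) holds. The invariant measure $\pi$ is the law of $m$ independent symbols, and we start the chain from it.

Put $\ry(z)\df y_0$ and $\rx(z)\df(a_0,F)$, where $F$ is a function of $a_0$, $y_0$ and
$$\Sigma\df\xi_0+\dots+\xi_{k(a_0)-1}$$
that will be specified below. Inputs with different sites are at distance $1$, and distinct inputs with the same site $a$ are at distance $\E^{1-k(a)}$. This is an ultrametric. The map $\rx$ is $1$-Lipschitz, because it depends only on the positions $0,\dots,k(a_0)-1$.

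For $s\in\N$, the label is constant on every ball of radius $\E^{-s}$ in $\sfZ$. A ball of that radius in $\sfX$ lies within one site $a$, and it is a single point if $k(a)\le s$. Therefore
\begin{equation}\label{eq:profile}
p_h(s)\le\Prob\bigl(k(a)>s\text{ and }h\text{ is not constant on the site }a\bigr).
\end{equation}

The sample $Z_0,\dots,Z_{n-1}$ contains $T$ symbols, where $T-m$ is binomial with parameters $n-1$ and $2\eta$ and is independent of the symbols. In particular,
\begin{equation}\label{eq:T}
\Ex[T]\le3m,\qquad\Ex\bigl[(1+x)^T\bigr]\le\E^{3mx}\quad(x\ge0).
\end{equation}
We may regard $\hat g$ as a function of $T$, the $T$ sign vectors, and further randomness that carries no information about $\theta$. In both problems we draw $\theta$ uniformly from a finite set and bound the average excess error from below. The bound then holds for at least one value of $\theta$.

Let $\nu_\pm$ be the laws on $\{-1,1\}$ with means $\pm\epsilon$. Let $\beta_N(\epsilon)$ be the expected sign of a sum of $N$ independent variables with law $\nu_+$, where the sign of $0$ is $0$.

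\medskip\noindent
\textit{Step 2: halfspaces.} Put $d'\df\min\{d,m\}$ and $\epsilon\df1/(30\sqrt m)$. A site is simply a window length $k$, distributed as $\lfloor\min\{Q(U),m/d'\}\rfloor$ with $U$ uniform on $(0,1]$. The label is a fair bit. For $\theta\in\{-1,1\}^{d'}$, the vector $\xi\in\{-1,1\}^{d'}$ has mean $\epsilon\theta$. Define
$$F\df(2y_0-1)\Sigma,\qquad h_\theta(k,F)\df\one\{\langle\theta,F\rangle>0\},\qquad\HH\df\{h_\theta\}_\theta.$$
This class has at most $2^{d'}$ elements, so its VC dimension is at most $d$. By \eqref{eq:profile}, $p_{h_\theta}\le p$. Under $\theta$, the odds of label $1$ given the input are $((1+\epsilon)/(1-\epsilon))^{\langle\theta,F\rangle}$, so $h_\theta$ is optimal. Since $kd'\epsilon^2\le1/4$, Lemma \ref{L:maj} gives
\begin{equation}\label{eq:half1}
\er(h_\theta)=\tfrac12-\tfrac12\Ex[\beta_{kd'}(\epsilon)]\le\tfrac12-\tfrac\epsilon6\,\Ex\bigl[\sqrt{kd'}\bigr].
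\end{equation}

Now consider an independent test state with law $\pi$, and condition on $T$ and on its site $k$. Reveal to the algorithm the $k$ vectors $(2y_0-1)\xi_i$, $i<k$, of the test state, which determine $F$. Predicting $y_0$ is then a test between two laws, each of which is a product over the $d'$ coordinates. Write
$$E_t\df\tfrac12(\nu_+^{\otimes t}+\nu_-^{\otimes t}),\qquad O_t\df\tfrac12(\nu_+^{\otimes t}-\nu_-^{\otimes t}).$$
In one coordinate, the two laws are $E_T\otimes E_k\pm O_T\otimes O_k$.

For probability mass functions let $H^2(f,g)\df\sum(\sqrt f-\sqrt g)^2$. Recall that $H^2$ is subadditive over products, that $H$ dominates the total variation distance, and that $H^2\le\sum(f-g)^2/(f+g)\le2H^2$. Hence
$$\sum\frac{O_t^2}{E_t}\le H^2(\nu_+^{\otimes t},\nu_-^{\otimes t})\le2t\bigl(1-\sqrt{1-\epsilon^2}\bigr)\le2t\epsilon^2.$$
So the two laws of one coordinate satisfy
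$$H^2\le2\sum\frac{O_T^2}{E_T}\sum\frac{O_k^2}{E_k}\le8Tk\epsilon^4,$$
and the two product laws are at total variation distance at most $\epsilon^2\sqrt{8Tkd'}$. By \eqref{eq:T},
$$\Ex[\er(\hat g)]\ge\tfrac12-\tfrac12\epsilon^2\sqrt{24m}\;\Ex\bigl[\sqrt{kd'}\bigr]\ge\tfrac12-\tfrac{\epsilon}{12}\,\Ex\bigl[\sqrt{kd'}\bigr].$$
Together with \eqref{eq:half1}, this shows that the average excess error is at least $c\,\mathcal I_1$, where
$$\mathcal I_1\df\int_0^1\min\bigl\{1,\sqrt{dQ(u)/m}\bigr\}\,\D u.$$

\medskip\noindent
\textit{Step 3: branches of a tree.} For $i\in\N$ let $B_i\df2^{4^i}$ and $u_i\df B_{i+1}^{-2}$, and let $u_0\df1$. Let $i_*$ be the number of indices $i\in\N$ with $\ln B_i\le m$. In this step we assume that $i_*\ge1$. The nodes at level $i\le i_*$ are the elements of $\Theta_i\df\prod_{j=1}^i\{1,\dots,B_j\}$, and $\Theta_0$ is a single point. Note that
$$|\Theta_{i-1}|\le B_i^{1/3},\qquad|\Theta_i|\le B_i^{4/3}.$$
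For $u\in(u_i,u_{i-1}]$, let $k_i(u)$ be the largest odd integer not exceeding $\min\{Q(u),m/\ln B_i\}$. The sites are the pairs $(v,k)$ with $v\in\Theta_i$, $1\le i\le i_*$, and odd $k\le m$. Such a site has window length $k$ and probability
$$\sigma(v,k)\df\tfrac1{17}\,\Leb\{u\in(u_i,u_{i-1}]\colon k_i(u)=k\}.$$
These probabilities add up to at most $\frac1{17}(16+\sum_{i\ge2}B_i^{-2/3})\le1$. The remaining mass goes to one extra site, with window length $1$ and $F=0$.

The label equals $1$ with probability $1/3$. The parameter is a branch $\theta\in\Theta_{i_*}$. The coordinates of $\xi$ are indexed by pairs $(i,l)$ with $1\le i\le i_*$ and $1\le l\le B_i$. Coordinate $(i,l)$ has mean $\epsilon_i$ if $l=\theta_i$, and mean $-\epsilon_i$ otherwise, where
$$\epsilon_i^2\df\frac{\ln B_i}{108\,m}\le\frac1{108}.$$
At a site $(v,k)$ of level $i$, put $F\df1$ if $y_0=1$ or if coordinate $(i,v_i)$ of $\Sigma$ is negative. Otherwise put $F\df0$.

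Let $h_\theta$ equal $1$ exactly when $F=1$ and $v$ is an initial segment of $\theta$, and let $\HH\df\{h_\theta\}_\theta$. Any two of the sets $\{\theta\colon h_\theta(x)=1\}$, $x\in\sfX$, are nested or disjoint. So $\HH$ has VC dimension at most $1$. A branch contains one node of each level, and hence \eqref{eq:profile} gives $p_{h_\theta}\le p$.

Given a site $(v,k)$ of level $i$, we have $\Prob(F=0,y_0=1)=0$ and
$$\Prob(F=1,y_0=1)-\Prob(F=1,y_0=0)=\tfrac13\beta_k(\epsilon_i)\bigl(2\cdot\one\{v_i=\theta_i\}-1\bigr).$$
At the extra site, label $0$ is the more likely one. It follows that every $g\colon\sfX\to[0,1]$ satisfies
\begin{equation}\label{eq:tree}
\er(g)\ge\frac13-\frac13\sum_{i=1}^{i_*}\sum_{v\in\Theta_i}\sum_k\sigma(v,k)\,\beta_k(\epsilon_i)\,g\bigl((v,k),1\bigr)\bigl(2\cdot\one\{v_i=\theta_i\}-1\bigr),
\end{equation}
with equality if $g$ vanishes where $F=0$. In particular, $h_\theta$ is optimal in $\HH$, and
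$$\er(h_\theta)=\frac13-\sum_{i=1}^{i_*}G_i,\qquad G_i\df\frac1{51}\int_{u_i}^{u_{i-1}}\beta_{k_i(u)}(\epsilon_i)\,\D u.$$

Let $w_{i,l}$ be the posterior probability that $\theta_i=l$. Conditioning \eqref{eq:tree} on the data and using $(2w-1)^+\le w^2$, we get
\begin{equation}\label{eq:post}
\Ex[\er(\hat g)]\ge\frac13-\sum_{i=1}^{i_*}G_i|\Theta_{i-1}|\,\Ex\Bigl[\sum_lw_{i,l}^2\Bigr]=\frac13-\sum_{i=1}^{i_*}G_i|\Theta_{i-1}|\,\Ex[w_{i,\theta_i}].
\end{equation}
Fix $i$, and take $\epsilon=\epsilon_i$ in the definition of $\nu_\pm$. Let $\Lambda_l$ be the likelihood ratio $\nu_+^{\otimes T}/\nu_-^{\otimes T}$ evaluated at the observed signs of coordinate $(i,l)$. The levels are independent, so $w_{i,l}=\Lambda_l/\sum_{l'}\Lambda_{l'}$. By convexity of $x\mapsto1/x$,
$$w_{i,\theta_i}\le\frac{\Lambda_{\theta_i}}{(B_i-1)^2}\sum_{l\ne\theta_i}\Lambda_l^{-1}.$$
Given $T$ and $\theta$, the $\Lambda_l$ are independent. Both $\Lambda_{\theta_i}$ and $\Lambda_l^{-1}$, $l\ne\theta_i$, have conditional mean $\gamma^T$, where $\gamma\df(1+3\epsilon_i^2)/(1-\epsilon_i^2)$. Since $\gamma^2\le1+9\epsilon_i^2$, the bound \eqref{eq:T} yields
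$$|\Theta_{i-1}|\,\Ex[w_{i,\theta_i}]\le\frac{B_i^{1/3}\,\E^{27m\epsilon_i^2}}{B_i-1}=\frac{B_i^{7/12}}{B_i-1}\le\frac12,$$
because $B_i\ge16$. By \eqref{eq:post}, the average excess error is at least $\frac12\sum_iG_i$.

For $u\in(u_i,u_{i-1}]$ we have $\ln(\E/u)\le9\ln B_i$ and $k_i(u)\ge\frac13\min\{Q(u),m/\ln B_i\}$. Also $k_i(u)\epsilon_i^2\le1/4$, so Lemma \ref{L:maj} applies. The average excess error is therefore at least $c\,\mathcal I_2$, where
$$\mathcal I_2\df\int_{u_{i_*}}^1\min\bigl\{1,\sqrt{Q(u)\ln(\E/u)/m}\bigr\}\,\D u.$$

\medskip\noindent
\textit{Step 4: conclusion.} If $i_*=0$, then $m\le2$ and $\mathcal I_2=0$. If $i_*\ge1$, then $u_{i_*}\le\E^{-2m}$. In both cases $u_{i_*}\le2m^{-1/2}\le2\mathcal I_1$. Hence
$$\int_0^1\min\bigl\{1,\sqrt{Q(u)(d+\ln(1/u))/m}\bigr\}\,\D u\le\mathcal I_1+\mathcal I_2+u_{i_*}\le4\max\{\mathcal I_1,\mathcal I_2\}.$$
We choose the problem with the larger integral. Since $\min\{1,x/m\}\ge\frac12\min\{1,x/(\eta n)\}$ for all $x\ge1$, the theorem follows. \qed

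\subsection*{Proof of Corollary \ref{COR}}
The function $\mathcal R$ is monotone in $p$. Theorem \ref{TM1}(ii) with $\varepsilon=\mathcal R(p,d/(\eta n))$ gives $\mathfrak M_n\le C\mathcal R(p,d/(\eta n))$, the case $\varepsilon=1$ being trivial. Since $\mathcal R(p,d\zeta)\le\sqrt d\,\mathcal R(p,\zeta)$, this is the upper bound in \eqref{eq:minimax}. The lower bound follows from Theorem \ref{TM2} and $d+\ln(1/u)\ge\ln(\E/u)$.

For (i), write $Q=Q_p$. By monotone convergence,
$$\zeta^{-1/2}\mathcal R(p,\zeta)\uparrow\mathcal I\df\int_0^1\sqrt{Q(u)\ln(\E/u)}\,\D u\qquad\text{as }\zeta\downarrow0.$$
Let $\phi(s)\df\sqrt{s\ln(\E s)}$. If $\mathcal I<\infty$, then $Q(u)\le\mathcal I^2/u^2$ by monotonicity, so $\phi(Q)$ is integrable. Conversely, the integrand of $\mathcal I$ is at most $\phi(Q(u))+\phi(1/u)$, and $\phi(1/u)$ is integrable. Thus $\mathcal I$ is finite exactly when
$$\int_0^1\phi(Q(u))\,\D u=1+\sum_{s=1}^\infty\bigl(\phi(s+1)-\phi(s)\bigr)p(s)$$
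is finite. As $\phi(s+1)-\phi(s)\asymp\sqrt{\ln(\E s)/s}$, this proves (i).

In (ii), $Q(u)=\lceil u^{-1/\alpha}\rceil$. For small $\zeta$ put $u_*\df(\zeta\ln(1/\zeta))^\alpha$. The integrand in \eqref{eq:R} is of order $1$ on $(0,u_*)$, and of order $u^{-1/(2\alpha)}\sqrt{\zeta\ln(\E/u)}$ on $(u_*,1)$. Integration gives the three cases.

In (iii), $K\le Q(u)\le2Ku^{-1/\alpha}$ for $u<1$. Hence $\mathcal R(p,\zeta)\le C_\alpha\min\{1,\sqrt{K\zeta}\}$, which we use with $\zeta=d/(\eta n)$. Theorem \ref{TM2} gives the matching lower bound. \qed

\section{Appendix}\label{S3}

The first lemma passes from a Markov chain to an independent sample by repeatedly halving its blocks. Recall that $I_{j,b}=\{b2^j,\dots,(b+1)2^j-1\}$.

\begin{lemma}\label{L:couple}
Let $\sfZ$ be as in \textup{(A1)}, and let $\mathcal K$ be a kernel with invariant measure $\pi$ that contracts $\mathcal W$ by a factor $\kappa\le1/2$. Let $m=2^{j_*}$, and let $V=(V_t)_{t<m}$ be a $\mathcal K$-chain with any initial distribution $\mu$. Put $W^{j_*+1}\df V$. On an extension of the probability space there are sequences $W^j=(W^j_t)_{t<m}$, $0\le j\le j_*$, with the following properties.
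\begin{itemize}
\item[(a)] The restrictions of $W^j$ to the blocks $I_{j,b}$ are independent stationary $\mathcal K$-chains.
\item[(b)] For $j<j_*$, the sequences $W^j$ and $W^{j+1}$ agree on $I_{j,b}$ for even $b$. The pairs $(W^{j+1}|_{I_{j,b}},W^j|_{I_{j,b}})$ with $b$ odd are independent, and each pair is exchangeable.
\item[(c)] The sum $\varrho^j_t\df\sum_{i=j}^{j_*}\rho(W^i_t,W^{i+1}_t)$ satisfies $\Ex[\varrho^j_t]\le2\kappa^{\,t\bmod2^j}$.
\end{itemize}
\end{lemma}

\begin{proof}
Optimal couplings of $\mathcal K(z,\cdot)$ and $\mathcal K(z',\cdot)$ can be chosen measurably in $(z,z')$ \cite[Corollary 5.22]{Vil09}. Averaging this choice with its mirror image gives a kernel on $\sfZ^2$ that is symmetric under exchange of the coordinates and contracts the expected distance by $\kappa$. Let $\Gamma^\nu_k$ be the law of the pair of paths $(w,w')$ of length $k$ that this kernel generates from the initial law $\nu\otimes\pi$. Given $(w_0,w'_0)$, each path is a $\mathcal K$-chain from its own starting point. Hence $w'$ is stationary and independent of $w_0$, and $\Ex[\rho(w_s,w'_s)]\le\kappa^s$. The law $\Gamma_k^\pi$ is exchangeable.

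Draw $W^{j_*}$ from the conditional law of $w'$ given $w=V$ under $\Gamma^\mu_m$. Suppose that $j<j_*$ and that $W^{j+1}$ has been constructed and satisfies (a). Write one of its blocks as $(v,w)$, with halves of length $2^j$. Draw $w'$ from its conditional law given $w$ under $\Gamma^\pi_{2^j}$, using fresh randomness for each block, and let $W^j$ equal $(v,w')$ on this block. Then $(w,w')$ has law $\Gamma^\pi_{2^j}$, which proves (b). By the Markov property, $v$ and $(w,w')$ are conditionally independent given $w_0$. Since $w'$ is independent of $w_0$, it is independent of $v$. This proves (a) at level $j$.

In (c), the term with index $i$ has expectation at most $\kappa^{\,t\bmod2^i}$. For $i<j_*$ it vanishes unless the binary digit of $t$ with weight $2^i$ equals $1$. The exponents $t\bmod2^i$ of the remaining terms are therefore distinct integers, none smaller than $t\bmod2^j$. Summing a geometric series finishes the proof.
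\end{proof}

The second lemma is a localized form of Dudley's bound, obtained by the usual peeling argument.

\begin{lemma}\label{L:chain}
There is a universal $C_0\ge1$ with the following property. Let $j\ge0$ be an integer and $M,d\in\N$. Let $\mathcal T\subset\R^M$ be a countable set of vectors of norm at most $2^j\sqrt M$. Suppose that, for every $\delta\in(0,1]$, it is covered by $(2/\delta)^{C_1d}$ balls of radius $2^{j+1}\sqrt M\delta$. If $\xi$ is uniform on $\{-1,1\}^M$, then
$$\Ex\left[\sup_{v\in\mathcal T}\Bigl(|\langle\xi,v\rangle|-C_0\sqrt{d(j+1)}\bigl(\|v\|_2+\sqrt M\bigr)\Bigr)^+\right]\le C\sqrt M.$$
\end{lemma}

\begin{proof}
We use the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver18}. If $0\in\mathcal S\subset\R^M$ and $\mathcal S$ has covering numbers $\mathcal N(\mathcal S,r)$, then for every $y\ge0$, with probability at least $1-2\E^{-y^2}$,
$$\sup_{v\in\mathcal S}|\langle\xi,v\rangle|\le C\left(\int_0^\infty\sqrt{\ln\mathcal N(\mathcal S,r)}\,\D r+y\operatorname{diam}\mathcal S\right).$$
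For $0\le i\le j$ let $R_i\df2^i\sqrt M$ and $\mathcal T_i\df\{0\}\cup\{v\in\mathcal T\colon\|v\|_2\le R_i\}$, and put $Y_i\df\sup_{v\in\mathcal T_i}|\langle\xi,v\rangle|$. The set $\mathcal T_i$ is covered by $1+(2^{j+2}/\delta)^{C_1d}$ balls of radius $\delta R_i$. So there is a universal $C_2\ge1$ such that
$$\Prob\Bigl(Y_i>C_2R_i\bigl(\sqrt{d(j+1)}+y\bigr)\Bigr)\le2\E^{-y^2},\qquad y\ge0.$$
Integrating over $y\ge\sqrt{j+1}$, we obtain
$$\sum_{i=0}^j\Ex\Bigl[\bigl(Y_i-2C_2R_i\sqrt{d(j+1)}\bigr)^+\Bigr]\le C_2\,\E^{-j-1}\sum_{i=0}^jR_i\le C_2\sqrt M.$$
Every $v\in\mathcal T$ lies in some $\mathcal T_i$ with $R_i\le2\|v\|_2+\sqrt M$. The claim follows with $C_0\df4C_2$.
\end{proof}

The last lemma is the familiar fact that a majority vote amplifies a small bias.

\begin{lemma}\label{L:maj}
If $\epsilon>0$ and $N\epsilon^2\le1/4$, then $\beta_N(\epsilon)\ge\epsilon\sqrt N/3$.
\end{lemma}

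\begin{proof}
Let $S$ be a sum of $N$ independent uniform signs, and let $b\df\operatorname{artanh}\epsilon\ge\epsilon$. The density of $\nu_+^{\otimes N}$ with respect to the uniform law is $(1-\epsilon^2)^{N/2}\E^{bS}$. By symmetry,
$$\beta_N(\epsilon)=(1-\epsilon^2)^{N/2}\,\Ex[\sinh(b|S|)]\ge\tfrac34\,\epsilon\,\Ex[|S|].$$
H\"older's inequality gives $\Ex[|S|]\ge\Ex[S^2]^{3/2}/\Ex[S^4]^{1/2}\ge\sqrt{N/3}$.
\end{proof}

\end{document}
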